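# A Merit Function Method for $P_*(\kappa)$ Linear Complementarity Problems with an $O(\sqrt{(1+\kappa)n}\,L)$ Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a merit function for the linear complementarity problem (LCP) and minimize it by a descent method that solves one linear least squares problem per iteration. For a $P_*(\kappa)$-matrix of order $n$ and integer data of length $L$, a solution is found, or shown not to exist, after $O(\sqrt{(1+\kappa)n}\,L)$ iterations in exact arithmetic. The value of $\kappa$ need not be known. The previously known factors in front of $L$ were $(1+\kappa)\sqrt n$ and $n^{9/8}\sqrt{1+\kappa}$. A second version, which is given $\kappa$, only requires some unknown positive row scaling of the matrix to be in $P_*(\kappa)$. Its extra cost is logarithmic in the condition number of that scaling. Finally, we show that the factor $\sqrt{(1+\kappa)n}$ is optimal for methods that move along strictly feasible line segments on which the complementarity products stay within a fixed ratio of each other.

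**Keywords:** linear complementarity problem, merit function, sufficient matrix, handicap, iteration complexity

## 1. Introduction

Let $F(x)=Mx+q$, where $M\in\Re^{n\times n}$ and $q\in\Re^n$. The linear complementarity problem asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

We call $x$ *strictly feasible* if $x>0$ and $F(x)>0$, and we call $x^TF(x)$ its *gap*.

Sun and Qi [15] examined the merit functions that arise from several NCP-functions, that is, functions $\phi(a,b)$ that vanish exactly when $a,b\ge0$ and $ab=0$. They asked whether the level sets are bounded, whether stationary points are solutions when the Jacobian is a $P_0$-matrix, and whether the Newton matrices are nonsingular. Several functions pass all three tests. Sun and Qi then compared the functions by counting linear systems on test problems, and left the choice of the merit function and of its scaling for further study.

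Here we take up the worst-case form of this question for (1): how few linear systems suffice if the merit function is well chosen? The $P_0$-matrix LCP is NP-hard [5], so a quantitative version of the $P_0$ property is needed. The following one is standard.

*Definition 1.* A matrix $M\in\Re^{n\times n}$ is

- a $P_0$-matrix if it has no negative principal minor;
- a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if
$$d^TMd+4\kappa\sum_{i=1}^n[d_i(Md)_i]_+\ge0\quad\text{for all } d\in\Re^n. \tag{2}$$

The least such $\kappa$ is the *handicap* of $M$. The case $\kappa=0$ is the monotone case. Every $P_*(\kappa)$-matrix is a $P_0$-matrix, and every $P$-matrix has finite handicap [5]. The matrices of finite handicap are exactly the sufficient matrices [16]. Throughout the paper,

$$K:=1+4\kappa .$$

Let $L$ be the length of the input. Monotone problems can be solved with $O(\sqrt nL)$ linear systems [7]. In 1991, Kojima, Megiddo, Noma and Yoshise [5] obtained $O(K\sqrt nL)$ for $P_*(\kappa)$-matrices. The many later methods, for example [10, 13], kept the linear dependence on $K$. The first improvement is the recent bound

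$$O\big(\min\{K\sqrt n,\ n^{9/8}\sqrt K\}\,(L+\ln 2K)\big) \tag{3}$$

of Ma, Végh and Vladu [8, Theorem 1.2]. It improves on the classical bound when $K$ exceeds $n^{5/4}$.

Multiplying the rows of $(M,q)$ by positive numbers leaves the solutions unchanged, but may reduce the handicap greatly. E.-Nagy and Végh [3] obtained a running time polynomial in the best handicap over all such scalings. They search for the scaling by the ellipsoid method, with an interior point method as separation oracle.

We prove the following results.

- The $P_*(\kappa)$-matrix LCP can be solved with $O(\sqrt{Kn}\,L)$ linear systems, without knowledge of $\kappa$ (Theorems 2 and 4). The gain over (3) is a factor of order $\min\{\sqrt K,n^{5/8}\}$.
- Suppose that $\kappa$ is given and that $\mathrm{diag}(\omega)M\in P_*(\kappa)$ for some unknown $\omega>0$. Then $O(\sqrt{Kn}\,(L+\Lambda)+n\Lambda)$ linear systems suffice, where $\Lambda=\ln(\max_i\omega_i/\min_i\omega_i)$ (Theorems 3 and 4). No ellipsoid method is involved.
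- A method that moves along line segments in a fixed two-sided neighbourhood of the central path can need a constant times $\sqrt{Kn}\,\ln(1/\varepsilon)$ steps to reduce the gap by the factor $\varepsilon\le 1/8$. This holds for $Kn$ large and $\ln(1/\varepsilon)$ up to order $n/\ln(Kn)$ (Theorem 5). Our first method is therefore optimal in this class.

All counts refer to exact arithmetic. We write $e$ for the vector of ones, $\bullet$ for the componentwise product and $\|\cdot\|$ for the Euclidean norm.

Our merit function depends on $x$ and on a vector $u>0$ of parameters. Put

$$y=F(x),\qquad w_i=x_iy_i,\qquad r_i=\frac{w_i}{u_i^2},\qquad \ell_i=r_i-2,$$

and let

$$\Omega=\{(u,x)\mid u>0,\ x>0,\ F(x)>0,\ |\ell_i|<1 \text{ for all } i\}.$$

For a number $\rho\ge\sqrt n$, define $f:\Omega\to\Re$ by

$$f(u,x)=\frac1n\sum_{i=1}^n\ln u_i-\frac1\rho\sum_{i=1}^n\ln(1-\ell_i^2). \tag{4}$$

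Unlike the merit functions in [15], $f$ is defined only at strictly feasible points.

Several ingredients come from earlier work. Parameters with $x_iy_i=u_i^2$ are treated as unknowns in the smoothed normal maps of [14] and [15, Section 5]. Nesterov [12] uses barriers for constraints $x_iy_i>u_i^2$ with variable $u$. Descent on a potential function along a least squares direction was applied to the LCP by Kojima, Megiddo and Ye [6].

The new step is Theorem 1, a lower bound on the scaled gradient of $f$ that holds on all of $\Omega$, however close the point is to the boundary. It removes the need for recentering steps, which are the source of the second factor $\sqrt K$ in the classical analysis.

The handicap enters the analysis of our iterations through a single estimate. For a strictly feasible $x$ and $d\in\Re^n$, define

$$s_i=\frac{d_i}{x_i}+\frac{(Md)_i}{y_i},\qquad t_i=\frac{d_i}{x_i}-\frac{(Md)_i}{y_i}. \tag{5}$$

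The estimate is the usual bound on a Newton direction [5], with room for an error proportional to $|t_i|$.

**LEMMA 1** *Suppose that $\omega>0$ and $\mathrm{diag}(\omega)M\in P_*(\kappa)$. Let $(u,x)\in\Omega$, and let $d$ satisfy $|s_i|\le 2+\frac12|t_i|$ for all $i$. Then*

$$\sum_i\omega_iu_i^2t_i^2\le48K\sum_i\omega_iu_i^2 .$$

**Proof:** Since $s_i^2\le8+\frac12t_i^2$, we have

$$4\omega_id_i(Md)_i=\omega_iw_i(s_i^2-t_i^2)\le\omega_iw_i\left(8-\tfrac12t_i^2\right).$$

In particular, the positive part of the left side is at most $8\omega_iw_i$. Inequality (2) for $\mathrm{diag}(\omega)M$ now gives

$$0\le 8K\sum_i\omega_iw_i-\tfrac12\sum_i\omega_iw_it_i^2 .$$

The claim follows from $u_i^2<w_i<3u_i^2$. ∎

Section 2 relates the level sets of $f$ to the gap and estimates the effect of one step. Section 3 contains the gradient bound. The two algorithms are analyzed in Sections 4 and 5. Section 6 removes the need for a strictly feasible point and recovers an exact solution. The lower bound is proved in Section 7, and Section 8 closes the paper.

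## 2. Level Sets and Descent Steps

For $\omega>0$, the imbalance of $u$ with respect to $\omega$ is

$$B_\omega(u)=\ln\Big(\frac1n\sum_i\omega_iu_i^2\Big)-\frac1n\sum_i\ln(\omega_iu_i^2).$$

It is nonnegative by the arithmetic-geometric mean inequality, and it does not change when $u$ is multiplied by a positive scalar.

With a strictly feasible starting point $x^0$ we associate

$$u_i^0=\sqrt{w_i^0/2},\qquad f_0=f(u^0,x^0),\qquad \gamma=\frac{\sum_iw_i^0}{n\min_iw_i^0}. \tag{6}$$

All $\ell_i$ vanish at $(u^0,x^0)$. Hence this point lies in $\Omega$, and $f_0$ does not depend on $\rho$. The number $\gamma\ge1$ equals $1$ when $x^0$ is on the central path.

**LEMMA 2** *If $(u,x)\in\Omega$ and $B_\omega(u)\le B_\omega(u^0)$, then*

$$\sum_i\omega_iw_i\le\tfrac32\exp\{2(f(u,x)-f_0)\}\sum_i\omega_iw_i^0 .$$

**Proof:** Let $\bar\omega$ be the geometric mean of the $\omega_i$. The barrier term in (4) is nonnegative, so

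$$\sum_i\omega_iu_i^2\le n\bar\omega\exp\{B_\omega(u)+2f(u,x)\},$$

with equality at $(u^0,x^0)$. Now use $w_i<3u_i^2$ and $w_i^0=2(u_i^0)^2$. ∎

Fix $(u,x)\in\Omega$. A *step* is a pair $\xi=(\nu,d)\in\Re\times\Re^n$. It leads to the point $((1+\nu)u,\,x+d)$. Define

$$h_i=\frac1{1-\ell_i^2},\qquad g_i=2\ell_ir_i,\qquad a_i=\frac{d_i}{x_i}-\nu,\qquad b_i=\frac{(Md)_i}{y_i}-\nu,$$

and define an injective linear map $A:\Re^{n+1}\to\Re^{2n+1}$ and a vector $c$ by

$$A\xi=(\rho\nu,\ h\bullet a,\ h\bullet b),\qquad c=(1,\ g,\ g). \tag{7}$$

Note that $h_i\ge1$ and $|g_i|\le6$. The derivative of $\rho f$ along the step $\xi$ is $c^TA\xi$.

**LEMMA 3** *If $\|A\xi\|\le1/100$, then the point $(u^+,x^+)=((1+\nu)u,x+d)$ lies in $\Omega$ and*

$$\rho\,[f(u^+,x^+)-f(u,x)]\le c^TA\xi+150\|A\xi\|^2 .$$

**Proof:** Put $\delta=\|A\xi\|$, $\eta_i=h_i\sqrt{a_i^2+b_i^2}$ and $\vartheta=1/(1+\nu)$. Then

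$$\sum_i\eta_i^2\le\delta^2,\qquad |\nu|\le\frac{\delta}{\sqrt n},\qquad 0<\vartheta\le\frac{100}{99}.$$

Since $x_i^+=(1+\nu+a_i)x_i$ and $y_i^+=(1+\nu+b_i)y_i$, the vectors $u^+$, $x^+$, $y^+$ are positive. Moreover $r_i^+=r_i(1+\vartheta a_i)(1+\vartheta b_i)$, so

$$\Delta_i:=\ell_i^+-\ell_i=r_i\big[\vartheta(a_i+b_i)+\vartheta^2a_ib_i\big].$$

We have $r_i<3$, $h_i|a_i+b_i|\le\sqrt2\,\eta_i$ and $h_i|a_ib_i|\le\eta_i^2/2$. Hence $h_i|\Delta_i|\le\frac92\eta_i$.

Write

$$1-(\ell_i^+)^2=(1-\ell_i^2)(1-z_i),\qquad z_i=h_i(2\ell_i\Delta_i+\Delta_i^2).$$

The bounds above give

$$|z_i|\le10\eta_i\le\tfrac1{10},\qquad z_i\le\vartheta g_ih_i(a_i+b_i)+24\eta_i^2 .$$

The first of these shows that $(u^+,x^+)\in\Omega$.

Let $G=\sum_ig_ih_i(a_i+b_i)$, so that $c^TA\xi=\rho\nu+G$. Using $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$, we obtain

$$\rho\,[f(u^+,x^+)-f(u,x)]=\rho\ln(1+\nu)-\sum_i\ln(1-z_i)\le\rho\nu+\vartheta G+124\delta^2 .$$

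Finally, $|G|\le6\sqrt{2n}\,\delta$ and $|\vartheta-1|\le\vartheta\delta/\sqrt n$. Thus $\vartheta G\le G+9\delta^2$. ∎

Our search direction is the solution of a linear least squares problem:

$$\hat\xi=\mathop{\rm argmin}_\xi\|A\xi+c\|,\qquad \lambda=\|A\hat\xi\|. \tag{8}$$

Computing it amounts to one positive definite linear system of order $n+1$. The normal equations give $c^TA\hat\xi=-\lambda^2$. The number $\lambda$ is the length of the gradient of $\rho f$ in the metric $\|A\cdot\|$.

**COROLLARY 1** *If $\lambda\ge\frac12$, then the whole segment of the step $\hat\xi/(600\lambda)$ lies in $\Omega$, and this step decreases $f$ by at least $1/(2400\rho)$.*

**Proof:** Lemma 3 applies to every fraction of the step. For the full step, its bound is $-\lambda/600+150/600^2\le-1/2400$. ∎

## 3. Stationary Point Conditions

In [15, Lemma 2 and Theorem 3], stationary points are handled through the sign pattern of the Newton matrices $D_1+D_2M$. Such a matrix is nonsingular whenever $M$ is a $P_0$-matrix and $D_1,D_2$ are positive diagonal matrices [1, 5]. Since this is true for all such diagonals, we may choose them to fit the residual of (8). This leads to a quantitative statement.

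For $(u,x)\in\Omega$, let

$$\mathcal J=\{i\mid |\ell_i|\le\tfrac12\}.$$

Write the residual of (8) as $c+A\hat\xi=(\zeta_0,\zeta',\zeta'')$, and put

$$\bar\zeta=\tfrac12(\zeta'+\zeta''),\qquad \tilde\zeta=\tfrac12(\zeta'-\zeta'').$$

Define $\theta_i=0$ for $i\in\mathcal J$ and $\theta_i=\tilde\zeta_i/\bar\zeta_i$ for $i\notin\mathcal J$. Consider the linear system

$$(1+\theta_i)\,y_id_i+(1-\theta_i)\,x_i(Md)_i=-2x_iy_i,\qquad i=1,\dots,n. \tag{9}$$

**THEOREM 1** *Suppose that $M$ is a $P_0$-matrix, $(u,x)\in\Omega$ and $\lambda<\frac12$. Then $\theta$ is well defined and (9) has a unique solution $d$. The vectors $s,t$ given by (5) satisfy*

*(i) $|s_i|\le2+\frac12|t_i|$ for all $i$;*

*(ii) $2\lambda\|t_{\mathcal J}\|\ge\rho$, and hence $\|t_{\mathcal J}\|>\rho$.*

**Proof:** The residual differs from $c=(1,g,g)$ by a vector of length $\lambda$. Therefore

$$\zeta_0\ge1-\lambda>\tfrac12,\qquad \|\bar\zeta-g\|^2+\|\tilde\zeta\|^2\le\tfrac12\lambda^2 . \tag{10}$$

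For $i\notin\mathcal J$ we have $\frac12<|\ell_i|<1$, so

$$|g_i|\ge2|\ell_i|(2-|\ell_i|)\ge\tfrac32 .$$

By (10), $|\bar\zeta_i|\ge1$ and $|\tilde\zeta_i|\le\frac12$ for these $i$. Thus $\theta$ is well defined and $|\theta_i|\le\frac12$ for all $i$.

The matrix of (9) is consequently of the form $D_1+D_2M$ with positive diagonals, and is nonsingular. Dividing (9) by $x_iy_i$ gives

$$s_i+2=-\theta_it_i, \tag{11}$$

which proves (i).

Now consider the step $\xi=(-1,d)$. For this step $a_i+b_i=s_i+2$ and $a_i-b_i=t_i$. The residual of (8) is orthogonal to $A\xi$, so

$$0=-\rho\zeta_0+\sum_ih_i\big[\bar\zeta_i(s_i+2)+\tilde\zeta_it_i\big].$$

By (11), the bracket vanishes for $i\notin\mathcal J$ and equals $\tilde\zeta_it_i$ for $i\in\mathcal J$. On $\mathcal J$ we have $h_i\le\frac43$. Hence, by (10),

$$\frac\rho2\le\rho\zeta_0=\sum_{i\in\mathcal J}h_i\tilde\zeta_it_i\le\frac43\cdot\frac{\lambda}{\sqrt2}\,\|t_{\mathcal J}\|\le\lambda\|t_{\mathcal J}\| .$$

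This is (ii). ∎

*Remark.* Part (ii) excludes $\lambda=0$, so $f$ has no stationary point when $M$ is a $P_0$-matrix. The weights $h_i$ are unbounded near the boundary of $\Omega$. The purpose of $\theta$ is to cancel every term that carries a large weight. By Lemma 1, this change of the Newton system costs only a constant factor.

## 4. Iteration Bounds

By Theorem 1 and Lemma 1, the case $\lambda<\frac12$ can occur only when $\rho$ is small. We therefore double $\rho$ whenever it occurs.

**Algorithm 1**

**Step 0.** Take a strictly feasible $x^0$ and $\varepsilon\in(0,1)$. Set $(u,x):=(u^0,x^0)$ as in (6), and $\rho:=\sqrt n$.

**Step 1.** Stop if $x^TF(x)\le\varepsilon\,(x^0)^TF(x^0)$. Otherwise compute $\hat\xi$ and $\lambda$ from (8).

**Step 2.** If $\lambda\ge\frac12$, take the step $\hat\xi/(600\lambda)$ and return to Step 1.

**Step 3.** Set $\rho:=2\rho$ and return to Step 1.

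An *iteration* is one execution of (8) together with the ensuing update.

**THEOREM 2** *Suppose that $M\in P_*(\kappa)$ and that $x^0$ is strictly feasible, with $\gamma$ as in (6). Then Algorithm 1 stops after at most*

$$16800\,\sqrt{\gamma Kn}\;\ln(2/\varepsilon)$$

*iterations.*

**Proof:** The vector $u$ remains a multiple of $u^0$. Whenever Step 3 is reached, Theorem 1 and Lemma 1 with $\omega=e$ give

$$\rho^2<\|t\|^2\le48K\,\frac{\sum_iu_i^2}{\min_iu_i^2}=48\gamma Kn .$$

Hence $\rho$ never exceeds $\bar\rho:=14\sqrt{\gamma Kn}$. In particular, Step 3 is executed at most $\log_2\bar\rho\le\bar\rho$ times.

Doubling $\rho$ does not increase $f$, because the barrier term is nonnegative. By Corollary 1, each step taken in Step 2 decreases $f$ by at least $1/(2400\bar\rho)$. By Lemma 2, the stopping test is met after at most $\lceil1200\bar\rho\ln(3/(2\varepsilon))\rceil$ such steps. The two counts add up to at most $1200\bar\rho\ln(2/\varepsilon)$. ∎

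*Remark.* We have not tried to make the constants small. The bound remains valid if Step 2 is replaced by any line search along $\hat\xi$ that ends in $\Omega$ and decreases $f$ at least as much.

## 5. Adaptive Scaling

Now assume only that $\mathrm{diag}(\omega)M\in P_*(\kappa)$ for some unknown $\omega>0$. Then $M$ is still a $P_0$-matrix, but its handicap may be far larger than $\kappa$.

When $\lambda<\frac12$ and $\rho$ is large, Theorem 1 and Lemma 1 show that $t$ is concentrated on indices where $\omega_iu_i^2$ is small. We increase those components of $u$. Raising the weights of fast coordinates is an idea used by Mądry [9] for network flows. Here it serves to learn $\omega$.

**Algorithm 2** is Algorithm 1 with the fixed value $\rho=12\sqrt{Kn}$ and with Step 3 replaced by the following.

**Step 3′.** Solve (9) and compute $t$ from (5). For each $i\in\mathcal J$ set

$$u_i:=u_i\sqrt{1+\pi_i/5},\qquad\text{where } \pi_i=t_i^2/\|t_{\mathcal J}\|^2 .$$

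Leave $x$ unchanged and return to Step 1.

**LEMMA 4** *Suppose that $\omega>0$ and $\mathrm{diag}(\omega)M\in P_*(\kappa)$. Then Step 3′ keeps $(u,x)$ in $\Omega$, increases $f$ by at most $\frac1{10n}+\frac2\rho$, and decreases $B_\omega(u)$ by at least $\frac1{10n}$.*

**Proof:** The numbers $\pi_i$ are nonnegative and sum to $1$. For $i\in\mathcal J$, the ratio $r_i\in[\frac32,\frac52]$ is divided by $1+\pi_i/5$. So $\ell_i$ changes by at most $\pi_i/2$ and remains in $[-\frac34,\frac12]$.

On this interval the derivative of $-\ln(1-\ell^2)$ has absolute value below $4$. Hence the barrier term of $f$ grows by at most $2/\rho$. The first term of $f$ grows by $\frac1{2n}\sum_{i\in\mathcal J}\ln(1+\pi_i/5)\le\frac1{10n}$.

By Theorem 1 and Lemma 1, the first term of $B_\omega$ grows by at most

$$\frac{\sum_{i\in\mathcal J}\omega_iu_i^2t_i^2}{5\|t_{\mathcal J}\|^2\sum_i\omega_iu_i^2}\le\frac{48K}{5\rho^2}=\frac1{15n}.$$

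Since $\ln(1+\pi_i/5)\ge\pi_i/6$, the subtracted term of $B_\omega$ grows by at least $\frac1{6n}$. The net change is at most $-\frac1{10n}$. ∎

**THEOREM 3** *Suppose that $\mathrm{diag}(\omega)M\in P_*(\kappa)$ for some $\omega>0$, and that $x^0$ is strictly feasible. Put $\Lambda=\ln(\max_i\omega_i/\min_i\omega_i)$ and $\Lambda'=\Lambda+\ln\gamma$. Then Algorithm 2, which uses $\kappa$ but not $\omega$, stops after*

$$O\Big(\sqrt{Kn}\,\big(\ln(2/\varepsilon)+\Lambda'\big)+n\Lambda'\Big)$$

*iterations. Each iteration solves at most two linear systems.*

**Proof:** From (6) we get $B_\omega(u^0)\le\Lambda'$. Step 2 does not change $B_\omega$, and $B_\omega\ge0$. By Lemma 4, Step 3′ is therefore executed at most $10n\Lambda'$ times.

After $k$ steps have been taken in Step 2, Corollary 1 and Lemma 4 give

$$f-f_0\le\Lambda'\Big(1+\frac{20n}\rho\Big)-\frac k{2400\rho}.$$

By Lemma 2,

$$x^TF(x)\le\tfrac32\exp\{\Lambda+2(f-f_0)\}\,(x^0)^TF(x^0).$$

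So the stopping test is met once

$$k\ge1200\rho\Big(\ln\frac3{2\varepsilon}+3\Lambda'\Big)+48000\,n\Lambda' .\qquad\blacksquare$$

*Remark.* If no suitable $\kappa$ is known, one can interleave copies of Algorithm 2 with $K=2^j$, $j=0,1,\dots$, giving copy $j$ a share of the iterations proportional to $(j+1)^{-2}$. The bound of Theorem 3 then holds for all admissible pairs $(\kappa,\omega)$ at once, with an extra factor $O(\ln^2 2K)$.

## 6. Starting Points and Exact Solutions

Problem (1) need not have a strictly feasible point. We use the artificial problem and the rounding argument of [5]. For $R\ge1$, let

$$\tilde M=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad \tilde q=\begin{pmatrix}q\\2Re\end{pmatrix},\qquad \tilde x=\begin{pmatrix}x\\x'\end{pmatrix},\qquad \tilde y=\tilde M\tilde x+\tilde q . \tag{12}$$

Put $R'=1+2\|F(Re)\|_\infty$ and start from $\tilde x^0=(Re,R'e)$. This point is strictly feasible, and all its products lie in $[\frac12RR',\frac32RR']$. Thus $\gamma\le3$, and the initial gap is at most $3nRR'$.

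**LEMMA 5** *Suppose that $\omega>0$ and $\mathrm{diag}(\omega)M\in P_*(\kappa)$, and put $\tilde\omega=(\omega,\omega)$.*

*(i) The matrix $\mathrm{diag}(\tilde\omega)\tilde M$ is in $P_*(\kappa)$.*

*(ii) If (1) has a solution $x^*$ with $\|x^*\|_\infty\le R$, then every $\tilde x\ge0$ with $\tilde y\ge0$ satisfies*

$$R\sum_{i=1}^n\omega_ix_i'\le K\sum_{i=1}^{2n}\tilde\omega_i\tilde x_i\tilde y_i .$$

**Proof:** (i) For a direction $(d,d')$, the products with indices $i$ and $n+i$ are $\omega_i(d_i(Md)_i+d_id_i')$ and $-\omega_id_id_i'$. Their sum is $\omega_id_i(Md)_i$. The sum of their positive parts is at least $\omega_i[d_i(Md)_i]_+$. So (2) carries over.

(ii) The vector $\tilde x^*=(x^*,0)$ solves the artificial problem, with $\tilde y^*=(F(x^*),2Re-x^*)$. For each $i$,

$$(\tilde x_i-\tilde x_i^*)(\tilde y_i-\tilde y_i^*)\le\tilde x_i\tilde y_i-\tilde x_i\tilde y_i^* .$$

The positive part of the left side is at most $\tilde x_i\tilde y_i$. By (i) and (2),

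$$\sum_i\tilde\omega_i\tilde x_i\tilde y_i^*\le K\sum_i\tilde\omega_i\tilde x_i\tilde y_i .$$

The last $n$ components of $\tilde y^*$ are at least $R$, which gives the claim. ∎

**THEOREM 4** *Let $M$ and $q$ be integral, with binary encoding length $L$.*

*(i) If $M\in P_*(\kappa)$, then one can find a solution of (1), or show that none exists, with $O(\sqrt{Kn}\,L)$ iterations of Algorithm 1. The value of $\kappa$ is not needed.*

*(ii) If $\kappa$ is given and $\mathrm{diag}(\omega)M\in P_*(\kappa)$ for some unknown $\omega>0$, then the same can be done with $O(\sqrt{Kn}\,(L+\Lambda)+n\Lambda)$ iterations of Algorithm 2, where $\Lambda$ is as in Theorem 3.*

*In both cases the iterations are followed by a rounding step of $O(n^3)$ arithmetic operations.*

**Proof:** By Hadamard's inequality we can choose an integer $R=2^{O(L)}$ that bounds the absolute values of all minors of $(M\ \ q)$ and of $\tilde M$. The solution set of (1) is a union of faces of its feasible polyhedron. If it is nonempty, it contains a vertex $x^*$, and $\|x^*\|_\infty\le R$ by Cramer's rule.

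Run the algorithm on (12) until $\tilde x^T\tilde y<1/(2nR^2)$. This corresponds to $\ln(1/\varepsilon)=O(L)$. The iteration bounds follow from Lemma 5(i) and Theorems 2 and 3, since $\gamma\le3$ and $n\le L$.

In each pair $(\tilde x_i,\tilde y_i)$, select a variable whose final value is the smaller of the two. Let $\varphi$ be the linear function that sums the selected variables. At the final point,

$$\varphi\le\sum_i\sqrt{\tilde x_i\tilde y_i}\le\sqrt{2n\,\tilde x^T\tilde y}<1/R .$$

The standard purification procedure finds, in $O(n^3)$ operations, a vertex of $\{(\tilde x,\tilde y)\ge0\mid\tilde y=\tilde M\tilde x+\tilde q\}$ at which $\varphi$ is no larger. Every nonzero coordinate of a vertex is at least $1/R$. Hence $\varphi=0$ at this vertex, which therefore solves the artificial problem.

If $x'=0$ at this vertex, then $x$ solves (1). If $x'\ne0$, then Lemma 5(ii) shows that (1) has no solution. ∎

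For real data we obtain a bound on the residual.

**COROLLARY 2** *Suppose that $M\in P_*(\kappa)$ and that (1) has a solution with $\|x^*\|_\infty\le R$, where $R\ge1$. For $\varepsilon\in(0,1)$, Algorithm 1 applied to (12) reaches a point with $\|\min(x,F(x))\|\le\varepsilon$ within*

$$O\big(\sqrt{Kn}\,\ln(2nKRR'/\varepsilon)\big)$$

*iterations.*

**Proof:** By Lemma 5(ii) with $\omega=e$,

$$\|\min(x,F(x))\|\le\|\min(x,F(x)+x')\|+\|x'\|\le\sqrt{\tilde x^T\tilde y}+K\,\tilde x^T\tilde y .$$

It suffices to reach $\tilde x^T\tilde y\le\varepsilon^2/(4K)$, and Theorem 2 applies. ∎

*Remark.* The iterates satisfy $0<x<2Re$. On a bounded set, a locally Lipschitz NCP-function is bounded in absolute value by a constant times $|\min(a,b)|$. So Corollary 2 also bounds the work needed to make the residual of any of the functions $\phi_2,\dots,\phi_7$ of [15] small. That constant enters only inside the logarithm.

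## 7. A Lower Bound

For $\beta\ge1$, consider the neighbourhood

$$\mathcal N_\beta=\{x\mid x>0,\ F(x)>0,\ \max_iw_i\le\beta\min_iw_i\}$$

of the central path. By Corollary 1, Algorithm 1 started on the central path traces a polygonal path in $\mathcal N_3$. We show that, in the worst case, no choice of directions and step lengths does better in such a neighbourhood, apart from a constant factor.

The example uses a triangular structure of the kind introduced by Murty [11], in the tradition of Klee and Minty [4]. Deza, Nematollahi and Terlaky [2] used many auxiliary constraints to make the central path of a linear program turn often. In our example, the average of many variables is amplified as far as the handicap permits, and is then folded repeatedly.

**THEOREM 5** *Let $\beta\ge1$, $\kappa\ge0$ and $Kn\ge2048\beta$. Let $J$ be an integer with $1\le J\le n/\log_2(Kn)$. Then there are a unit lower triangular matrix $M\in P_*(\kappa)$ of order $n$, a vector $q$, and a strictly feasible $x^0$ with $w^0=e$ that have the following property. Every polygonal path in $\mathcal N_\beta$ from $x^0$ to a point with*

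$$x^TF(x)\le\tfrac12\,4^{-J}\,(x^0)^TF(x^0)$$

*has at least $\frac J{100}\sqrt{Kn/\beta}$ segments.*

**Proof:** Put $p=2\sqrt\beta$. Let $N$ be the largest integer with

$$C:=2^{N+3}p\le\sqrt{2Kn}.$$

The assumptions give $N\ge2$ and $JN\le n/2$. With $m=n-JN$ we have $m\ge n/2$ and $C^2\le4Km$.

*The problem.* Let $F_i(x)=x_i$ for $i\le m$, and write $\bar x=\frac1m\sum_{i\le m}x_i$. Index the remaining variables lexicographically by pairs $(j,k)$ with $0\le j<J$ and $1\le k\le N$. Define the constants

$$l_j=2^{-j-1}C,\qquad \tau_{j,k}=l_j+(2^{N+1-k}-1)\,2^{-j}p .$$

Starting from $\sigma_{0,1}=C\bar x$, define affine functions of $x$ by

$$F_{j,k}=x_{j,k}+\sigma_{j,k}-\tau_{j,k},\qquad \sigma_{j,k+1}=\sigma_{j,k}-2F_{j,k},\qquad \sigma_{j+1,1}=\sigma_{j,N+1}.$$

The matrix $M$ of $F$ is unit lower triangular. Hence the equations $x_iF_i(x)=1$ can be solved one after another with $x_i>0$. This gives $x^0$, at which $\bar x=1$. The definitions imply

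$$x_{j,k}-F_{j,k}=\tau_{j,k}-\sigma_{j,k},\qquad x_{j,k}+F_{j,k}=\tau_{j,k}-\sigma_{j,k+1}. \tag{13}$$

*The handicap.* Let a dot denote the derivative in a direction $d$. By (13),

$$4d_{j,k}(Md)_{j,k}=\dot\sigma_{j,k+1}^2-\dot\sigma_{j,k}^2 .$$

The sum over all pairs telescopes, so it is at least $-\dot\sigma_{0,1}^2\ge-(C^2/m)\sum_{i\le m}d_i^2$. Therefore

$$d^TMd\ge(1-K)\sum_{i\le m}d_i^2\ge-4\kappa\sum_{i=1}^n[d_i(Md)_i]_+ ,$$

and $M\in P_*(\kappa)$.

*Subarcs of the path.* On $\mathcal N_\beta$ every product satisfies

$$4w_i\le p^2\bar x^2 . \tag{14}$$

At the end of the path, $\bar x^2\le x^TF(x)/m\le4^{-J}$. For $0\le j\le J$, let $P_j$ be the last point of the path at which $\bar x=2^{-j}$. These points occur in order, and $\bar x\le2^{-j}$ on the subarc from $P_j$ to $P_{j+1}$. Since $F>0$, all the functions $\sigma$ are at most $C\bar x$ along the path.

Fix $j<J$. At $P_{j+1}$ we have $\sigma_{j,1}\le l_j$. At $P_j$, for $i<j$, we have $\sigma_{i,k}\le2^{-j}C\le l_i$. Then (13) gives $x_{i,k}\ge2^{N-k}2^{-i}p$, and (14) gives

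$$2\sum_{i<j}\sum_{k=1}^NF_{i,k}\le\sum_{i<j}2^i4^{-j}p\le2^{-j}p .$$

Hence $\sigma_{j,1}\ge2^{-j}(C-p)\ge\frac34\,2^{-j}C$ at $P_j$.

*Counting oscillations.* Put $H_k=2\tau_{j,k}-l_j$ for $1\le k\le N$. Then

$$H_k>l_j,\qquad H_1\le\tfrac34\,2^{-j}C,\qquad H_{k+1}=\tau_{j,k}-2^{-j}p\quad(k<N).$$

We claim that the subarc from $P_j$ to $P_{j+1}$ contains $2^{k-1}+1$ successive points at which $\sigma_{j,k}$ alternates between values at least $H_k$ and values at most $l_j$. For $k=1$ the two endpoints have this property.

Suppose that the claim holds for some $k<N$. By (13),

$$\sigma_{j,k+1}=\tau_{j,k}-\sqrt{(\sigma_{j,k}-\tau_{j,k})^2+4w_{j,k}} .$$

At each of the given points, $|\sigma_{j,k}-\tau_{j,k}|\ge\tau_{j,k}-l_j$, so $\sigma_{j,k+1}\le l_j$. Between two consecutive given points there is a point with $\sigma_{j,k}=\tau_{j,k}$. At that point, (14) yields $\sigma_{j,k+1}\ge H_{k+1}$. This produces $2^k+1$ alternating points and proves the claim.

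The function $\sigma_{j,N}$ is affine on each segment. By the claim for $k=N$, the interior of the subarc contains at least $2^{N-1}-1\ge2^{N-2}$ breakpoints. The maximality of $N$ gives

$$2^{N-2}>\frac{\sqrt{2Kn}}{64p}>\frac1{100}\sqrt{Kn/\beta}.$$

Summing over the $J$ subarcs completes the proof. ∎

*Remark.* Algorithm 2 is not subject to this bound, because it does not stay in a fixed $\mathcal N_\beta$. In the example, multiplying the first $m$ rows of $M$ by $K$ gives a monotone matrix. By Theorem 3, Algorithm 2 run with $\rho=12\sqrt n$ needs only $O(\sqrt n\ln(2/\varepsilon)+n\ln K)$ iterations from $x^0$.

## 8. Final Remarks

The merit function (4) turns the qualitative stationary point property of $P_0$-matrices into a uniform bound on a scaled gradient. For $P_*(\kappa)$-matrices this gives the iteration bound $O(\sqrt{(1+\kappa)n}\,L)$. Letting the components of $u$ vary separately allows the method to benefit from a good row scaling without being told it.

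Theorem 5 concerns paths in a fixed neighbourhood, and is not a lower bound for arbitrary algorithms. The handicap can be exponentially large in the input length [8], so our results do not settle whether sufficient LCPs can be solved in polynomial time. Lemma 3 uses the linearity of $F$, and we do not know whether the same bound holds for a natural class of nonlinear problems. We have not tested the algorithms numerically.
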